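# Debiasing Averaged Stochastic Gradient Descent without Independent Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

For regression with missing covariates, debiased stochastic gradient descent has two attractive features. An iteration costs $O(d)$ and, on well-conditioned designs, the noise in every direction is bounded independently of the dimension $d$. Both features rely on covariates going missing independently of one another. We ask whether they survive without this independence, the data still being missing completely at random.

If every covariate is observed with probability at least $p>1/2$, they do: we give an exactly unbiased linear-time algorithm that needs no knowledge of the dependence. We also determine what any estimator can achieve. The minimax variance for one prediction, or for the risk of one predictor, is of order $1/(2p-1)$ when $p>1/2$. It is of order $\log d$ when $p=1/2$ and a power of $d$ when $p<1/2$, even if the missingness indicators are arbitrarily weakly correlated. For polynomial features of degree $r$, the transition occurs at $p^r=1/2$.

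## 1 Introduction

Stochastic gradient descent (SGD) can be run on incomplete data by filling the gaps with zeros and correcting the gradient. Sportisse, Boyer, Dieuleveut and Josse [1] combine this correction with averaging. Their analysis centers on a matrix bound for the noise covariance, which they call structured noise.

**Context.** With independent missingness indicators, the random Hessian in [1] is a rank-one matrix plus a diagonal, so it is cheap to apply. Dependence enters their work through polynomial features. There they divide each product of two features by the probability $U_{jl}$ of observing both.

This formula is unbiased under any dependence, provided every $U_{jl}$ is positive. In general, however, it takes $d^2$ parameters and $d^2$ operations, and bounding its entries does not bound its noise uniformly over directions. We therefore ask:

> When the missingness indicators are dependent, can debiasing remain as cheap, and as quiet in every direction, as a complete-data gradient?

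**Related works.** The correction goes back to [2, 3]. It has been adapted to specified dependent mechanisms, such as missing blocks [4, 5], and to polynomial losses under independent erasures [6].

Under general dependence, covariance estimation has been analyzed in entrywise norm [7] and in operator norm [8]. Closest to our problem, Risebrow and Berrett [9] determine minimax rates for $\|\hat\beta-\beta^\star\|^2$. These bounds depend on the mask through single and pairwise observation frequencies. We show that, for one linear functional, the order of magnitude of these frequencies does not determine the rate. Berrett [10] characterizes efficient variances for a fixed family of patterns, whereas we study their worst-case growth with $d$.

Three ideas are borrowed. Nikolski [11] showed that, in measure algebras, a pointwise lower bound controls the norm of an inverse only above a critical level. The alternating coefficients in our lower bound are the eigenvalues used by Friedgut [12] for intersecting families. Random truncation of a series is a classical way to obtain unbiased estimates, used for gradients in [13].

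**Contributions.**

- For $p>1/2$ and arbitrary unknown dependence, we construct an unbiased gradient with a rank-one Hessian.
- We prove that the noise of the pairwise formula has order at most $1/(2p-1)$ above one half, $\log d$ at one half, and a power of $d$ below.
- We prove lower bounds for all estimators. They match up to constants in the first two cases. In the third, the exponents agree to first order as the correlations tend to zero.
- We locate the transition for polynomial features of every degree.

## 2 Problem setting

Rows are i.i.d. copies of $(X,y,\delta)$, where the mask $\delta\in\{0,1\}^d$ is independent of $(X,y)$ and $d\ge2$. We observe $\delta$, $\tilde X=\delta\odot X$ and $y$. Let
$$R(\beta)=\tfrac12\mathbb E(\langle X,\beta\rangle-y)^2,\qquad H=\mathbb E XX^T,\qquad \beta^\star=\arg\min R.$$
Write $p_j=\mathbb E\delta_j$, $P=\mathrm{diag}(p_j)$, and
$$\eta_j=\delta_j/p_j-1,\qquad \Gamma=\mathbb E\eta\eta^T,\qquad U_{jl}=\mathbb E\delta_j\delta_l=p_jp_l(1+\Gamma_{jl}).$$

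Let $\mathcal M(p,\tau)$ be the set of mask laws with all $p_j\ge p$ and $|\Gamma_{jl}|\le\tau\sqrt{\Gamma_{jj}\Gamma_{ll}}$ for $j\neq l$. Thus $\tau$ bounds the correlations between indicators, and $\tau=1$ is no restriction. Put $\rho=(1-p)/p$, so that $\Gamma_{jj}\le\rho$.

We consider three regimes. In each, all pairs are observed with probability bounded below independently of $d$. The last two columns are the lower and upper rates proved below.

| Regime | $p$ | $\tau$ | $U_{jl}\ge$ | $\underline\Lambda$ | $\overline\Lambda$ |
|---|---|---|---|---|---|
| A | $1/2<p<1$ | $1$ | $2p-1$ | $1/(2p-1)$ | $1/(2p-1)$ |
| B | $p=1/2$ | $0<\tau<1$ | $(1-\tau)/4$ | $\log d$ | $\log d$ |
| C | $0<p<1/2$ | $0<\tau\le1/(2\rho)$ | $p^2/2$ | $d^{\kappa_-}$ | $d^{\kappa_+}$ |

Here $\kappa_+=\log\rho/\log(1/\tau)$, and $\kappa_->0$ is defined in Section S3.3. Constants $c,C$ are absolute in regime A and may depend on $(p,\tau)$ otherwise.

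## 3 Averaged SGD with dependent missing values

Call a random matrix $W$ a *weighting* if $(W,\delta)$ is independent of $(X,y)$, $W_{jl}=0$ unless $\delta_j=\delta_l=1$, and $\mathbb EW_{jl}=1$ for all $j,l$. Then
$$g_W(\beta)=(W\odot\tilde X\tilde X^T)\beta-yP^{-1}\tilde X$$
is unbiased for $\nabla R(\beta)$. The gradients of [1] correspond to the pairwise weighting $W^\circ_{jl}=\delta_j\delta_l/U_{jl}$.

In regime A, the series $1/(1+\Gamma_{jl})=\sum_i(-\Gamma_{jl})^i$ converges. Products of masks from other rows estimate its terms for all pairs at once.

> **Algorithm 1: Averaged SGD for unknown dependence (regime A)**
>
> **Input:** the marginals $p_j$, a step size $\alpha$, an even integer $n$.
>
> Set $\beta_0=0$ and $\nu_i=(1-\sqrt\rho)\rho^{i/2}$ for $i\ge0$. For $k=1,\dots,n$:
>
> 1. Draw $N$ with $\mathbb P(N=i)=\nu_i$.
> 2. Read a new row $(\delta,\tilde X,y)$. Read the masks of $N$ further new rows, giving $\eta^{(1)},\dots,\eta^{(N)}$.
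> 3. Set $x=(P^{-1}\tilde X)\odot\eta^{(1)}\odot\cdots\odot\eta^{(N)}$.
> 4. Set $\beta_k=\beta_{k-1}-\alpha\big((-1)^N\nu_N^{-1}\langle x,\beta_{k-1}\rangle x-yP^{-1}\tilde X\big)$.
>
> **Output:** $\bar\beta_n=\frac2n\sum_{k=n/2}^{n-1}\beta_k$.

The algorithm uses $O(d)$ memory and $O(d)$ operations per row.

**Lemma 1.** *The direction in step 4 is $g_W(\beta_{k-1})$ for a weighting of rank at most one with $\mathbb EW_{jl}^2\le8/(2p-1)^2$. An iteration reads at most $2/(2p-1)$ rows on average.*

## 4 Theoretical results

We assume the following, for some $\mu,M>0$.

- $H\succcurlyeq\mu I$ and $\mathbb Ey^4<\infty$.
- $\mathbb E\langle w,X\rangle^4\le M^2\|w\|^4$ for every $w$.

Some dependence on conditioning is needed to compare the noise with $H$, although none appears in [1, Lemma 2]. Indeed, for independent indicators with $p_j=p$ and an independent response $y\sim\mathcal N(0,1)$, the noise covariance at $\beta^\star=0$ is $H+\rho\,\mathrm{diag}(H)$. Our proofs use no result from [1].

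### 4.1 Technical results

A weighting has *noise level* $\Lambda$ if, for every such $X$ and all unit vectors $a,b$,
$$\mathbb E\big(a^T(W\odot XX^T)b\big)^2\le\Lambda M^2.$$

**Lemma 2.** *Suppose $W=W'+W''$, where $W'$ has rank at most $k\ge1$, $W''$ is diagonal, and all entries of both have second moment at most $V$. Then $W$ has noise level $4kV$, and $kV$ if $W''=0$.*

Hence Algorithm 1 has noise level $8/(2p-1)^2$. For independent indicators, the lemma also gives $W^\circ$ a dimension-free noise level at every $p$.

**Lemma 3.** *In each regime, $W^\circ$ has noise level $C\overline\Lambda$. In regime A one can take $C=37$.*

Lemmas 1–3 are proved in Section S1.

### 4.2 Convergence results

**Theorem 4 (Streaming setting).** *Run the averaged recursion of Algorithm 1 with i.i.d. gradients $g_W$, for any weighting of noise level $\Lambda\ge p^{-2}$. Take $\alpha=\mu/(2\Lambda M^2d)$ and put $\sigma=\|\beta^\star\|+\|y\|_{L^4}/\sqrt M$. For even $n\ge2\Lambda(M/\mu)^2d\log(ed)$,*
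$$\mathbb E(\bar\beta_n-\beta^\star)(\bar\beta_n-\beta^\star)^T\preccurlyeq\frac{162\,\Lambda M^2\sigma^2}{n}H^{-2}.$$
*In particular, $\mathbb ER(\bar\beta_n)-R(\beta^\star)\le81\Lambda M^2\sigma^2\,\mathrm{tr}(H^{-1})/n$.*

The proof, in Section S2, is the usual averaging argument [14]. For fixed $p>1/2$, Algorithm 1 therefore has excess risk $O(d/n)$ and squared error $O(1/n)$ in each direction, whatever the dependence.

### 4.3 What about other estimators?

Let $\mathcal P$ consist of the models $y=\langle X,\beta^\star\rangle+\epsilon$ satisfying our assumptions with $\mu=1/4$ and $M=6$, with $\|\beta^\star\|\le2$ and independent centered Gaussian noise of variance at most $2$. Define
$$\mathcal E_n^{\rm risk}=\sup_{\mathcal M(p,\tau)}\ \sup_{\|u\|=1}\ \inf_{\hat T}\ \sup_{\mathcal P}\ \mathbb E\big(\hat T-R(u)\big)^2.$$
The estimator $\hat T$ uses $n$ rows, knows the mask law, and may be randomized. Define $\mathcal E_n^{\rm pred}$ in the same way, with the prediction $\langle u,\beta^\star\rangle$ as target.

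**Theorem 5.** *In each regime, for $d\ge C$ and all $n\ge1$,*
$$c\min\{1,\underline\Lambda/n\}\le\mathcal E_n^{\rm risk}\le C\min\{1,\overline\Lambda/n\}.$$
*The lower bound also holds for $\mathcal E_n^{\rm pred}$, and so does the upper bound once $n\ge C\overline\Lambda d\log d$. In regime C, $\kappa_-/\kappa_+\to1$ as $\tau\to0$, uniformly for $p$ bounded away from $1/2$.*

The proof is in Section S3.

**Additional comments.**

- In regime C, evaluating one given predictor to constant accuracy takes polynomially many rows. With independent indicators a constant number suffices, although the two matrices $U$ can be arbitrarily close entrywise.
- Heavy tails are not the cause. The hard designs in regime C are mixtures of centered Gaussians with covariance spectra in $[1/4,3]$. The mask takes only $O(\log d)$ values.
- The transition does not affect single coordinates of the gradient, whose second moments are $O(1/\min U_{jl})$ by (2) below. This is consistent with the $d/n$ rates in [9]. But for $\tau=1/(2\rho)$ and $p\to0$ we have $\kappa_-\to1$, so one direction can be nearly as hard as the whole vector.

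### 4.4 On the impact of dependence

**Keeping the iteration cheap?** Algorithm 1 has no counterpart at or below one half, even when the mask law is known.

**Corollary 6.** *In regimes B and C, for large $d$, there is a mask law under which every weighting of the form in Lemma 2 has $kV\ge c\underline\Lambda$.*

For small $p$, weights with bounded second moments may thus require rank $d^{1-o(1)}$.

**Polynomial features.** Take as features all products of between $1$ and $r$ distinct raw covariates. A feature is observed when all its factors are. Call the raw mask *$\varepsilon$-nearly independent* if every set $T$ of at most $2r$ covariates is fully observed with probability within $\varepsilon$ of $p^{|T|}$. The matrix $U$ of the features is then entrywise within $\varepsilon$ of the one used in [1].

**Theorem 7.** *Fix $r\ge2$, $p\in(0,1)$ and $\varepsilon>0$.*

1. *If $p^r-\varepsilon>1/2$, every such mask puts the features in regime A, with $p^r-\varepsilon$ in place of $p$. Debiasing then has a dimension-free noise level and a cost linear in the number of features.*
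2. *If $p^r<1/2$, there is $c>0$ such that, for large $d$, there exist such a mask on $rd$ covariates, a unit vector $u$, and two laws on $\{\pm1\}^{rd}$ with the following properties. The features satisfy our assumptions with $\mu,M$ depending only on $r$. With an independent response $y\sim\mathcal N(0,1)$, every estimator of $R(u)$ from $n\le d^c$ rows has mean squared error at least $c$ under one of the two laws.*

For quadratic features, the critical missing rate is $1-2^{-1/2}\approx29.3\%$. The proof is in Section S4.

## 5 Discussion

Independence between missingness indicators can be dropped, at no dimension-dependent cost, exactly when each feature is guaranteed to be observed more than half of the time. Two quantitative gaps remain. The exponents in regime C do not match for fixed $\tau$. As $p\downarrow1/2$, Algorithm 1 has a worse guarantee than the quadratic-time weighting $W^\circ$, and we do not know whether this loss is necessary.

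## S1 Proofs of technical lemmas

### S1.1 Proof of Lemma 1

The weighting is $W=(-1)^N\nu_N^{-1}ww^T$, where $w=(P^{-1}\delta)\odot\eta^{(1)}\odot\cdots\odot\eta^{(N)}$. Since $p_j\ge1/2$, we have $|\eta_j|\le1$, and so $\mathbb E\eta_j^2\eta_l^2\le\rho$. Also $1-\sqrt\rho\ge(2p-1)/(2p)$. Therefore
$$\mathbb EW_{jl}^2\le p^{-3}\sum_i\frac{\rho^i}{\nu_i}=\frac{p^{-3}}{(1-\sqrt\rho)^2}\le\frac8{(2p-1)^2}.$$
Moreover $\mathbb EW_{jl}=(1+\Gamma_{jl})\sum_i(-\Gamma_{jl})^i=1$, and $\mathbb E(N+1)=1/(1-\sqrt\rho)\le2/(2p-1)$. ∎

### S1.2 Proof of Lemma 2

Fix unit vectors $a,b$, with associated diagonal matrices $D_a,D_b$, and write $Q_B=X^TD_aBD_bX$. Cauchy–Schwarz gives
$$\|(w^TX)(w'^TX)\|_{L^2}\le M\|w\|\|w'\|.\tag{1}$$
This also holds for complex vectors, because $|w^TX|^2$ is the sum of the squared real and imaginary parts.

For deterministic $B$, a singular value decomposition now gives $\|Q_B\|_{L^2}\le M\|D_aBD_b\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Consequently,
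$$\mathbb EQ_B^2\le M^2\,\mathrm{rank}(D_aBD_b)\sum_{j,l}a_j^2b_l^2B_{jl}^2,\tag{2}$$
and
$$\|Q_B\|_{L^2}\le\begin{cases}M\sum_j|a_jb_jB_{jj}|&\text{if $B$ is diagonal},\\ M\max_jB_{jj}&\text{if }B\succcurlyeq0.\end{cases}\tag{3}$$
For the last case, write $B=FF^T$ and use $\|D_aBD_b\|_*\le\|D_aF\|_F\|D_bF\|_F$.

Conditioning on the weights, (2) gives $\|Q_{W'}\|_{L^2}\le M\sqrt{kV}$. Likewise (3) and Minkowski's inequality give $\|Q_{W''}\|_{L^2}\le M\sqrt V$. ∎

### S1.3 Proof of Lemma 3

**Regimes A and B.** We have $(W^\circ_{jl}-1)(1+\Gamma_{jl})=\eta_j+\eta_l+\eta_j\eta_l-\Gamma_{jl}$. Thus, for $T>0$,
$$W^\circ=\mathbf 1\mathbf 1^T+\int_0^T(A_t+B_t)\,dt+E_T,$$
where
$$(A_t)_{jl}=(\eta_j+\eta_l)e^{-t(1+\Gamma_{jl})},\qquad (B_t)_{jl}=(\eta_j\eta_l-\Gamma_{jl})e^{-t(1+\Gamma_{jl})},$$
and $(E_T)_{jl}=(W^\circ_{jl}-1)e^{-T(1+\Gamma_{jl})}$. The sharp rates come from a factor $t^{-1}$ in the second moment of both integrands.

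**Bound on $A_t$.** Choose $\psi_j\in\mathbb R^d$ with $\langle\psi_j,\psi_l\rangle=\Gamma_{jl}$. Let $G\sim\mathcal N(0,I)$ be independent of $X$, and set
$$\phi_j=\exp\big(\mathrm i\sqrt t\langle G,\psi_j\rangle-t(1-\Gamma_{jj})/2\big).$$
Differentiating the Gaussian characteristic function gives
$$\mathbb E[G\phi_j\phi_l]=\mathrm i\sqrt t\,(\psi_j+\psi_l)e^{-t(1+\Gamma_{jl})}.$$
Put $Z=((a\odot\phi)^TX)((b\odot\phi)^TX)$. Since $Q_{A_t}$ is linear in $\eta$,
$$\mathbb E[Q_{A_t}^2\mid X]=t^{-1}\|\mathbb E[GZ\mid X]\|^2\le t^{-1}\mathbb E[|Z|^2\mid X],$$
by Bessel's inequality. As $|\phi_j|^2\le e^{-t(1-\rho)}$, (1) yields $\mathbb EQ_{A_t}^2\le M^2t^{-1}e^{-2t(1-\rho)}$.

**Bound on $B_t$.** Let $B^{(k)}_{jl}=(\eta_j\eta_l-\Gamma_{jl})\Gamma_{jl}^k$. Define $Z$ as above, now with $\phi$ the entrywise product of independent copies $\eta^{(0)},\dots,\eta^{(k)}$. The $k+1$ variables
$$\mathbb E[Z\mid X,\eta^{(i)}]-\mathbb E[Z\mid X]$$
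are projections of $Z$ onto mutually orthogonal subspaces, and each is distributed as $Q_{B^{(k)}}$. Since $|\phi_j|\le1$ and $\mathbb E\phi_j^2\le\rho^{k+1}$, (1) gives
$$(k+1)\,\mathbb EQ_{B^{(k)}}^2\le\mathbb EZ^2\le M^2\rho^{k+1}.$$
Now $B_t=\sum_ke^{-t}\frac{t^k}{k!}(-1)^kB^{(k)}$. By Jensen's inequality,
$$\mathbb EQ_{B_t}^2\le M^2\sum_ke^{-t}\frac{t^k\rho^{k+1}}{(k+1)!}\le M^2t^{-1}e^{-t(1-\rho)}.$$

**Conclusion in regimes A and B.** We obtain
$$\|Q_{W^\circ}\|_{L^2}\le M+2M\int_0^Tt^{-1/2}e^{-t(1-\rho)/2}dt+\|Q_{E_T}\|_{L^2}.$$
In regime A, let $T\to\infty$. The remainder vanishes and the integral equals $\sqrt{2\pi/(1-\rho)}$. The claim follows from $1-\rho\ge2p-1$ and $(1+2\sqrt{2\pi})^2<37$.

In regime B, take $T=\log d/(2(1-\tau))$. The integral equals $2\sqrt T$. The entries of $E_T$ are at most $4d^{-1/2}/(1-\tau)$ in absolute value, so (2) bounds the remainder by $4M/(1-\tau)$.

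**Regime C.** Condition on $\delta$ and absorb $P^{-1}\delta$ into $a$ and $b$, at the cost of a factor $p^{-2}$. With $k=\lceil\log d/(2\log(1/\tau))\rceil$, expand
$$\frac1{1+\Gamma_{jl}}=\sum_{i<k}(-\Gamma_{jl})^i+\frac{(-\Gamma_{jl})^k}{1+\Gamma_{jl}}.$$
Each entrywise power $\Gamma^{\odot i}$ is positive semidefinite with diagonal at most $\rho^i$. The remainder has diagonal entries bounded by $\rho^k$ and other entries bounded by $2(\tau\rho)^k\le2\rho^k/\sqrt d$. By (2) and (3),
$$\|Q_{W^\circ}\|_{L^2}\le Mp^{-2}\Big(\frac1{\rho-1}+3\Big)\rho^k.$$
Finally, $\rho^{2k}\le\rho^2d^{\kappa_+}$. ∎

## S2 Proof of Theorem 4

Put $S=2\Lambda M^2$ and $e_k=\beta_k-\beta^\star$. For a unit vector $w$,
$$\|\langle w,g_W(\beta)\rangle\|_{L^2}\le\sqrt\Lambda M\|\beta\|+p^{-1}\sqrt M\|y\|_{L^4}.$$
Hence $\mathbb Eg_W(\beta)g_W(\beta)^T\preccurlyeq S(\sigma^2+\|\beta-\beta^\star\|^2)I$. Since $\alpha Sd=\mu$,
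$$\mathbb E\|e_k\|^2\le(1-\alpha\mu)\mathbb E\|e_{k-1}\|^2+\alpha\mu\sigma^2,$$
and so $\mathbb E\|e_k\|^2\le\sigma^2$ for all $k$.

Write $e_k=(I-\alpha H)e_{k-1}-\alpha\Delta_k$. The $\Delta_k$ are martingale differences with covariance at most $2S\sigma^2I$, and $\alpha H\preccurlyeq I$. Unrolling the recursion gives, for $k\ge n/2$,
$$\mathbb E\langle w,e_k\rangle^2\le\sigma^2e^{-n\alpha\mu}+2S\sigma^2\alpha/\mu\le3\sigma^2/d.$$
Summing it gives
$$H(\bar\beta_n-\beta^\star)=\frac{2(e_{n/2}-e_n)}{\alpha n}-\frac2n\sum_{k=n/2+1}^n\Delta_k.$$
As $n\ge Sd/\mu^2$, the inner product of the right side with $w$ has $L^2$ norm at most $(4\sqrt3+2)\sigma\sqrt{S/n}\le9\sigma\sqrt{S/n}$. This proves the matrix bound. The risk bound follows by taking the trace against $H/2$. ∎

## S3 Proofs of Theorem 5 and Corollary 6

**Upper bounds.** For any weighting of noise level $\Lambda$, the sample mean of
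$$\tfrac12\big(u^T(W\odot\tilde X\tilde X^T)u-2y\,u^TP^{-1}\tilde X+y^2\big)\tag{4}$$
is unbiased for $R(u)$. On $\mathcal P$ its variance is at most $C(\Lambda+p^{-2})/n$, and $R(u)\le C$. Lemma 3 therefore gives the risk bound. Theorem 4 gives the prediction bound.

For the lower bounds, we perturb the design and hide the effect on each mask pattern behind a latent variable assigned to that pattern.

### S3.1 The masks

Fix $q\in(0,1/2]$, put $\lambda=(1-q)/q$, and let $0<\gamma\le1/(4\lambda)$. Set
$$\ell=\log(1/\gamma),\quad h=2\ell+\log\ell+8,\quad m=\lceil16\gamma^{-2}\log d\rceil,\quad K=\lfloor(\log d)/h\rfloor.$$
For $j\le d$ and $i\le m$, let $z_{ji}$ be i.i.d. Bernoulli$(q)$ and $\chi_{ji}=(z_{ji}-q)/\sqrt{q(1-q)}$. Define a matrix with columns indexed by the sets $A\subset[m]$ of size at most $K$:
$$\Phi_{jA}=d^{-1/2}\prod_{i\in A}\chi_{ji}.$$

**Lemma S1.** *With probability tending to one as $d\to\infty$:*

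1. *$|m^{-1}\sum_i\chi_{ji}|\le\gamma$ and $|m^{-1}\sum_i\chi_{ji}\chi_{li}|\le\gamma$ for all $j\ne l$;*
2. *every row of $\Phi$ has squared norm at most $d^{-1/h}$;*
3. *$\frac12I\preccurlyeq\Phi^T\Phi\preccurlyeq\frac32I$.*

*Proof.* The summands in item 1 are centered, have variance one, and are bounded by $\lambda\le1/\gamma$. By Bernstein's inequality, each bound fails with probability at most $2e^{-3m\gamma^2/8}\le2d^{-6}$.

Call row $j$ good if its first bound holds. Since $\chi^2=1+(\lambda^{1/2}-\lambda^{-1/2})\chi$, a good row has $\sum_i\chi_{ji}^2\le2m$. Hence, for large $d$,
$$d\sum_A\Phi_{jA}^2\le\sum_{k\le K}\frac{(2m)^k}{k!}\le(2em/K)^K\le d^{1-1/h}.$$
The last step uses $m/K\to16h/\gamma^2$ and $\log(32eh/\gamma^2)<h-1$, which follows from $h\le9\ell$. This proves item 2.

There are at most $(em/K)^K\le d$ columns, so every row, good or not, has squared norm at most $\lambda^K\le d$. We have $\mathbb E\Phi^T\Phi=I$, and setting bad rows to zero changes this expectation by at most $2d^{-4}$ in norm.

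We now use the matrix Chernoff inequality [15, Theorem 1.1]. Consider a sum of independent positive semidefinite matrices of size at most $d$ and norm at most $b$, whose expectation has extreme eigenvalues $\mu_-\le\mu_+$. Its spectrum lies in $[\frac23\mu_-,\frac43\mu_+]$ except with probability $2de^{-\mu_-/(27b)}$. Taking $b=d^{-1/h}$ proves item 3. ∎

Fix such a realization and draw $i$ uniformly from $[m]$. We call $i$ the *type* of the mask.

- **Regime B.** Take $q=1/2$ and $\gamma=\tau/4$. The mask is $z_{\cdot i}$ or its complement, with equal probabilities. Its marginals are $1/2$ and its correlations are at most $\gamma$ in absolute value.
- **Regime C.** Take $\gamma=\min\{\tau/4,(2^{-1/2}-\sqrt p)/2\}$ and $q=(\sqrt p+\gamma)^2$. Then $1<\lambda<\rho$ and $\gamma\le1/(8\lambda)$. The mask is $z_{\cdot i}$, with marginals at least $q-\gamma\sqrt q\ge p$. As functions of $i$, the $\chi_{ji}$ have variances at least $1-\sqrt\lambda\gamma-\gamma^2\ge1/2$ and covariances bounded by $2\gamma$. The correlations are thus bounded by $\tau$.

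Both laws belong to $\mathcal M(p,\tau)$. On a mask of type $i$, the value of $\chi_{ji}$ is the same for all observed $j$, and its square is $\lambda$.

### S3.2 The designs

Let $\mathcal D$ be a family of subsets of $[m]$ of size less than $K$, containing $\emptyset$ and closed under taking subsets. Let $L_1,\dots,L_m>0$. The pair $(\mathcal D,L)$ may be random and is chosen in Section S3.3. For $A\notin\mathcal D$, put
$$\partial A=\{i\in A:A\setminus\{i\}\in\mathcal D\}.$$

All latent variables are drawn afresh for each row, independently of the mask. Given $(\mathcal D,L)$, draw independent $\zeta_i$ with densities $f_i(t)=L_i^{-1}\cos^2(\pi t/(2L_i))$ on $[-L_i,L_i]$. For $\theta\in[0,1/2]$ and $|A|\le K$, define
$$V_A=\begin{cases}1+\theta(-\lambda)^{-|A|},&A\in\mathcal D,\\[2pt] 1+\lambda^{-|A|}\sum_{i\in\partial A}\big(L_i+(-1)^{|A|}\zeta_i\big),&A\notin\mathcal D.\end{cases}$$
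Then $V_A\ge1/2$ and $V_\emptyset=1+\theta$. Given these variances, draw independent $\xi_A\sim\mathcal N(0,V_A)$ and set
$$X=\Phi\xi+G^\perp,\qquad y=\frac{\xi_\emptyset}{1+\theta}+\epsilon.$$
Here $G^\perp$ is standard Gaussian on the orthogonal complement of the range of $\Phi$, and $\epsilon\sim\mathcal N(0,2-\frac1{1+\theta})$. Both are independent of everything else.

Let $v=\Phi(\Phi^T\Phi)^{-1}e_\emptyset$. Then $\langle v,X\rangle=\xi_\emptyset$ and $2/3\le\|v\|^2\le2$. The linear model holds with $\beta^\star=v/(1+\theta)$, and $H\succcurlyeq I/4$. Suppose that
$$\max_A\|V_A\|_{L^2}\le2.\tag{5}$$
Given the variances, $\langle w,X\rangle$ is centered Gaussian, and its conditional variance has $L^2$ norm at most $3\|w\|^2$. Thus $\mathbb E\langle w,X\rangle^4\le27\|w\|^4$, and the model belongs to $\mathcal P$.

Write $\mathrm{Hel}^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$.

**Lemma S2.** *Let $\mathcal I=3\max_i\mathbb EL_i^{-2}$. The laws of $(i,\delta,\delta\odot\Phi\xi,y)$ at parameters $0$ and $\theta$ satisfy $\mathrm{Hel}^2\le\mathcal I\theta^2$. So do the laws of an observed row.*

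*Proof.* Condition on a mask of type $i$, on $(\mathcal D,L)$, and on all $\zeta_k$ with $k\ne i$. The observed coordinates of $\Phi\xi$ are fixed linear combinations of
$$\xi'_B=\xi_B\pm\sqrt\lambda\,\xi_{B\cup\{i\}},\qquad i\notin B,$$
where the sign is determined by the mask and the second term is absent if $|B|=K$. Given $\zeta_i$, these are independent Gaussians with variances $V_B+\lambda V_{B\cup\{i\}}$. There are three cases.

- If $B\cup\{i\}\in\mathcal D$, the terms in $\theta$ cancel and the variance is $1+\lambda$.
- If $B\in\mathcal D$ but $B\cup\{i\}\notin\mathcal D$, the terms involving $\theta$ or $\zeta_i$ sum to $(-\lambda)^{-|B|}(\theta-\zeta_i)$.
- If $B\notin\mathcal D$, which includes $|B|=K$, neither $\theta$ nor $\zeta_i$ appears.

The response is jointly Gaussian with these variables. It has variance $2$, covariance $1$ with $\xi'_\emptyset$, and covariance $0$ with the others.

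The observation is therefore generated from $\zeta_i-\theta$ by a kernel that does not depend on $\theta$. By data processing, its conditional squared Hellinger distance is at most
$$\int\big(\sqrt{f_i(t+\theta)}-\sqrt{f_i(t)}\big)^2dt\le\theta^2\int\big((\sqrt{f_i})'\big)^2=\frac{\pi^2\theta^2}{4L_i^2}.$$
Average over the conditioning variables, whose law does not depend on $\theta$. Adding $\delta\odot G^\perp$ cannot increase the distance. ∎

Take $u=v/\|v\|$ and $\theta=\frac12\min\{1,(n\mathcal I)^{-1/2}\}$. The two laws of $n$ rows are at total variation distance at most $\theta\sqrt{n\mathcal I}\le1/2$. The targets are
$$R(u)=\frac{1+\theta}{2\|v\|^2}-\frac1{\|v\|}+1,\qquad \langle u,\beta^\star\rangle=\frac{\|v\|}{1+\theta}.$$
Each differs by at least $\theta/4$ from its value at zero. Le Cam's two-point inequality gives, for either target, a worst-case mean squared error of at least
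$$\frac{\theta^2}{128}=\frac1{512}\min\Big\{1,\frac1{n\mathcal I}\Big\}.\tag{6}$$

### S3.3 The three regimes

**Regime C.** Let $\mathcal D=\{A:|A|<K\}$ and $L_i=\lambda^K/(2K)$. Then $V_A\le2$, so (5) holds. For large $d$,
$$\mathcal I=12K^2\lambda^{-2K}\le d^{-\kappa_-},\qquad \kappa_-:=\frac{2\log\lambda}{h+1}.$$
Let $\tau\to0$ with $p$ bounded away from $1/2$. Eventually $\gamma=\tau/4\le p/4$, so $\gamma/\sqrt p\to0$. Hence $\log\lambda=\log\rho+o(1)$ and $h\sim2\log(1/\tau)$, which gives $\kappa_-/\kappa_+\to1$.

**Regime B.** Here $\lambda=1$, so the perturbation does not decay with $|A|$. We use a random family $\mathcal D$ whose boundary rarely involves large $L_i$.

Decrease $K$ to a power $16^{s_0}$, losing a factor of at most $16$. Item 3 of Lemma S1 is preserved. Draw i.i.d. uniform labels $\omega_i\in[0,1]$. For $0\le s\le s_0$, set
$$t_s=\frac{16^s+8^s}{16^{s_0}+8^{s_0}},\qquad N_s(A)=\#\{i\in A:\omega_i\le t_s\},$$
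and take
$$\mathcal D=\{A:N_s(A)<16^s\text{ for all }s\},\qquad L_i=c_0(1+K\omega_i).$$
This family contains $\emptyset$ and is closed under taking subsets. Its members have size less than $K$ because $t_{s_0}=1$. Also $\mathcal I\le3/(c_0^2K)\le C/\log d$. It remains to verify (5) for a small absolute $c_0$.

Fix $A$ with $|A|\le K$. When $A\notin\mathcal D$, let $J$ be the first violated constraint. If $\partial A$ is nonempty, then $N_J(A)=16^J$ and every $i\in\partial A$ has $\omega_i\le t_J$. Since $Kt_J\le2\cdot16^J$,
$$V_A\le1+6c_0\,16^{2J}.$$

For $s\ge1$, the event $J=s$ requires both $N_s(A)\ge16^s$ and $N_{s-1}(A)<16^{s-1}$. Put $x=|A|/(16^{s_0}+8^{s_0})$. The two counts are binomial with means
$$16^sx(1+2^{-s})\quad\text{and}\quad16^{s-1}x(1+2\cdot2^{-s}).$$
If $x\le(1+\frac32 2^{-s})^{-1}$, the first mean is at least $8^s/4$ below its threshold. Otherwise the second is at least $8^s/64$ above its threshold. Both variances are at most $2\cdot16^s$.

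Bernstein's inequality therefore gives $\mathbb P(J=s)\le\exp(-c_14^s)$ with $c_1$ absolute. So $\sum_s16^{4s}\mathbb P(J=s)$ is bounded by an absolute constant. Since $V_A\le3/2$ when $A\in\mathcal D$, (5) holds for small $c_0$.

**Regime A.** Two incomplete covariates suffice. Take independent $\xi_\emptyset\sim\mathcal N(0,1+\theta)$ and $\xi_1\sim\mathcal N(0,1-\theta)$. Set $X_{1},X_2=(\xi_\emptyset\pm\xi_1)/\sqrt2$ and define $y$ as before. The other covariates are independent standard Gaussians and are always observed.

Observe both $X_1$ and $X_2$ with probability $2p-1$, and each one alone with probability $1-p$. When only one is observed, the law does not depend on $\theta$. When both are, it belongs to a smooth nondegenerate Gaussian family in the three coordinates $(X_1,X_2,y)$. Thus $\mathrm{Hel}^2\le C(2p-1)\theta^2$, and (6) applies with $v=(e_1+e_2)/\sqrt2$ and $\mathcal I=C(2p-1)$.

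This proves Theorem 5. The hard mask law and the vector $u$ do not depend on $n$. Comparing (6), for large $n$, with the variance of (4) given by Lemma 2 yields $4kV+p^{-2}\ge c\underline\Lambda$. Since $\underline\Lambda\to\infty$ in regimes B and C, Corollary 6 follows. ∎

## S4 Add-on to Section 4.4: proof of Theorem 7

In part 1, every feature is observed with probability at least $p^r-\varepsilon$, so Lemmas 1–3 apply. We prove part 2.

**Masks.** Split the covariates into $d$ groups of size $r$. Draw i.i.d. Bernoulli$(p)$ variables $z^{(b)}_{ji}$, for $b\le r$, and let $z_{ji}=\prod_bz_{ji}^{(b)}$. Apply Lemma S1 with $q=p^r$ and $\gamma=\min\{1/(4\lambda),\varepsilon/r\}$.

The raw mask is $(z_{ji}^{(b)})_{j,b}$, with $i$ uniform. By Hoeffding's inequality, it fails to be $\varepsilon$-nearly independent with probability at most $2(rd+1)^{2r}e^{-2m\varepsilon^2}\to0$. Fix a realization with all these properties.

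**Designs.** Generate $t=\Phi\xi$ with the choice of $(\mathcal D,L)$ from regime C, and let $\bar t_j$ be $t_j$ clipped to $[-1/2,1/2]$. Each $t_j$ is a mixture of centered Gaussians of variance at most $2d^{-1/h}$, so $\mathbb E\|t-\bar t\|^4\to0$.

Given $t$, draw the groups independently. Group $j$ has density $1+\bar t_j\prod_bx_b$ with respect to the uniform law on $\{\pm1\}^r$. Let $Z_j$ be the product of its entries, which is one of the features.

Any proper part of a group is uniform. The observation is therefore a randomized function of $i$ and $(t_j)_{j:z_{ji}=1}$. By Lemma S2, the laws of $n\le d^{\kappa_-}$ rows at $\theta=0$ and $\theta=1/2$ are within total variation distance $1/2$.

Give $u$ the coefficients $v/\|v\|$ on the features $Z_j$, and zero elsewhere. Then
$$2R(u)=1+\mathbb E\langle u,\bar t\rangle^2+\sum_ju_j^2(1-\mathbb E\bar t_j^2)=2+\frac{1+\theta}{\|v\|^2}+o(1).$$
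The two risks differ by at least $1/8-o(1)$, and Le Cam's inequality gives the lower bound.

**Assumptions on the features.** Write a linear combination of features with unit coefficient vector as $\langle w,Z\rangle+f$, where no monomial of $f$ contains a whole group.

The first term has bounded $L^4$ norm. To see this, split $Z=t+(\bar t-t)+(Z-\bar t)$, where the coordinates of the last vector are conditionally independent, centered and bounded.

For the second term, condition on $Z$ and eliminate the first entry of each group. Then $f$ becomes a polynomial of degree at most $r^2$ in independent uniform signs, with no constant term. Each of its monomials comes from at most $2^r$ original ones. Bonami's inequality, $\|f\|_{L^4}\le3^{\deg(f)/2}\|f\|_{L^2}$ [16, Chapter 9], gives $\|f\|_{L^4}\le3^{r^2/2}2^{r/2}$. Hence $M$ depends only on $r$.

For the lower bound on the Hessian, condition on $t$. The two terms are orthogonal, and the first has variance at least $\frac34\|w\|^2$. Monomials of $f$ that meet different sets of groups are orthogonal.

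Within group $j$, the nonempty proper products have Gram matrix $I+\bar t_j\Pi\succcurlyeq I/2$, where $\Pi$ exchanges complementary products. The Gram matrix of the monomials meeting a given set of groups is a principal submatrix of a tensor product of at most $r$ such matrices. Thus $\mu=2^{-r}$ is valid. ∎
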